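# Wasserstein Robustness Breaks the Curse of Depth in Monte-Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo planners need only a simulator, but without structural assumptions their worst-case cost is exponential in the planning depth. We show that Wasserstein ambiguity removes this barrier. Consider an arbitrary Markov decision process on a metric space, whose rewards and transitions may be discontinuous everywhere. The real dynamics are chosen adversarially in a Wasserstein ball around the simulator. We give a planner whose real return approaches the optimal robust value at a cost polynomial in the horizon $H$, the number of actions $A$ and a covering number $N$ of the state space. When the real mismatch is at most half the ambiguity radius, its regret over $K$ episodes, with $n$ simulator calls per decision, is $\widetilde O(N+K\sqrt{AH/n})$. We prove a matching lower bound for $W_\infty$ ambiguity on cubes. For $W_p$ with $p<\infty$ on a bounded space, the second term disappears once $n$ passes a threshold that is only logarithmic in $H$. In contrast, chi-squared, Kullback–Leibler and small total variation balls require $A^{\Omega(H)}$ samples. Finally, when the simulator is exact, a splitting search attains the robust value in a single episode at the rate $n^{-1/2}$, with a constant polynomial in $N$, $A$ and $H$.

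## 1. Introduction

Planning with a simulator is a standard way to act in environments too large for dynamic programming. Sparse sampling (Kearns et al., 2002) and Monte Carlo Tree Search (MCTS; Kocsis and Szepesvári, 2006) simulate possible futures from the current state and need no regularity of the dynamics. The price is the *curse of depth*: in the worst case, every planner needs exponentially many simulations in the horizon.

A second difficulty is that simulators are inaccurate. Robust Markov decision processes (Iyengar, 2005; Nilim and El Ghaoui, 2005) address it by optimizing against an ambiguity set around the simulator. Dam et al. (2025) brought this framework to MCTS and gave an $O(n^{-1/2})$ bound at the root for total variation, chi-squared and Wasserstein sets. They left open how the bound depends on the states, the actions and the depth. They also found that the Wasserstein variant performed best, often even without model mismatch, and asked for a theoretical explanation. These two problems suggest the following questions:

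> *Can a planner attain the robust value at a cost polynomial in the depth, with no regularity assumption on the model? Does the answer depend on the ambiguity set? What is the optimal dependence on the states, the actions and the depth?*

We show that Wasserstein sets differ sharply from the others. Suppose that the planner learns that one state has low value. Without smoothness, this says nothing about the values of nearby states. It does, however, lower the robust value of every action that leads nearby, because the adversary can redirect that action to the bad state. *The Wasserstein backup therefore generalizes across states, and does so soundly for every model.* Each small region can disappoint an optimistic planner only by a bounded total amount.

**Contributions.** Our main results are the following.

- **Polynomial Robust Planning:** We bound the regret against the optimal robust value by $\widetilde O(N+K\sqrt{AH/n})$, for arbitrary models and adversarial real dynamics (Theorem 1). We need no continuity, realizability, coverage or fail-state assumption. To our knowledge, this is the first horizon-polynomial guarantee for robust planning in this generality.
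- **Optimality and Separation:** We determine the minimax regret for $W_\infty$ ambiguity on a cube of fixed dimension, up to logarithmic factors (Theorem 2 and Corollary 2). For divergence balls, the corresponding problem is exponentially hard (Theorem 3).
- **Root-Level Convergence:** With an exact simulator, we attain the robust value in one episode with $\widetilde O(\mathrm{poly}(N,A,H)/\varepsilon^2)$ calls in total (Theorem 4). This combines the Monte-Carlo rate with polynomial dependence on the depth.

## 2. Related Works

**Robust RL.** Lu et al. (2024) show that nominal interaction alone need not suffice to learn a robust policy when the adversary can reach unseen states. Lim et al. (2013), Tian et al. (2021) and Appel and Kosoy (2025) instead compare the realized return with a maximin value. We adopt this criterion; their MDP results are tabular. Wang and Blanchet (2026) study the regularizing effect of Wasserstein ambiguity on value functions. In our setting, the robust value may be nowhere continuous.

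**Planning for non-robust RL.** Our first algorithm is a form of real-time dynamic programming (RTDP; Barto et al., 1995), which has sampled (Strehl et al., 2006) and robust (Buffet and Aberdeen, 2005) tabular variants. The closest analysis is that of Efroni et al. (2020), who charge regret to the decrease of an optimistic table. We use this accounting. Their bound for state abstraction assumes that the optimal value is nearly constant on each cell. Exploration in metric spaces likewise relies on local regularity (Kakade et al., 2003). Petrik and Subramanian (2014) view aggregation as a robust MDP. Vemula et al. (2020) use a covering argument for deterministic planning with inaccurate models.

**Search-based planning for robust RL.** Robust sparse sampling (Shazman et al., 2025) has cost independent of the number of states but exponential in the depth. Massas and Indelman (2026) add deterministic anytime certificates to robust MCTS. Neither work, nor that of Dam et al. (2025), gives a bound polynomial in the depth. Our second algorithm draws on multilevel splitting (Glasserman et al., 1999) and on the balanced-point method of Chen et al. (2024) for contraction maps.

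## 3. Preliminaries

The nominal MDP is $(\mathcal S,\mathcal A,P,r)$, where $(\mathcal S,\mathrm{dist})$ is a complete separable metric space and $A=|\mathcal A|<\infty$. The reward $r(s,a)\in[0,1]$ and the kernel $P_{s,a}$ are unknown and Borel measurable, and are otherwise arbitrary. A *simulator call* at $(s,a)$ returns $r(s,a)$ and an independent draw from $P_{s,a}$. We write $Pf=\int f\,dP$.

Let $N(\eta)$ be the least number of cells in a Borel partition of $\mathcal S$ into sets of diameter at most $\eta$. Let $\mathrm{Pack}(\eta)$ be the largest number of points with pairwise distances greater than $\eta$.

### 3.1 Value Functions and Policies

The discount is $\gamma\in(0,1)$ and the horizon is $H=1/(1-\gamma)$. We normalize values to $[0,1]$, so the nominal value of a policy is
$$V^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big].$$

### 3.2 Ambiguity Sets

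Fix $p\in[1,\infty]$ and let $W_p$ be the Wasserstein distance of order $p$. The robust backup of radius $\varrho$ is
$$\sigma^\varrho_P(V)=\inf\{QV:\ W_p(Q,P)\le\varrho\}.$$
It is monotone in $V$, commutes with adding constants, and is nonincreasing in $\varrho$. For $p<\infty$, $\varrho>0$ and bounded Borel $V$, strong duality (Gao and Kleywegt, 2023, Theorem 1) gives
$$\sigma_P^\varrho(V)=\sup_{\lambda\ge0}\{PV_\lambda-\lambda\varrho^p\},\qquad V_\lambda(x)=\inf_y\{V(y)+\lambda\,\mathrm{dist}(x,y)^p\}.\tag{1}$$
For $p=\infty$, measurable selection gives
$$\sigma_P^\varrho(V)=PV^{[\varrho]},\qquad V^{[\varrho]}(x)=\inf\{V(y):\mathrm{dist}(x,y)\le\varrho\}.\tag{2}$$
The backup (1) preserves Borel functions. For (2) we work with lower semianalytic functions, as usual (Bertsekas and Shreve, 1978, Propositions 7.47–7.50).

## 4. Main Problem Formulation

**Robust Bellman Operator.** For a radius $\rho>0$, the optimal robust value is the unique bounded solution of
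$$V^\star(s)=\max_a\big\{(1-\gamma)r(s,a)+\gamma\,\sigma^\rho_{P_{s,a}}(V^\star)\big\}.$$

**Online Planning.** The agent plays $K$ episodes, whose initial states are chosen by the environment. We number the steps consecutively across episodes. At step $t$, the agent observes $s_t$, calls the simulator, plays $a_t$ and earns $(1-\gamma)r(s_t,a_t)$.

The episode then ends with probability $1-\gamma$, independently of the past. Otherwise $s_{t+1}\sim Q_t$, where the environment chooses $Q_t$ from the whole history, subject to
$$W_p(Q_t,P_{s_t,a_t})\le\rho_0 .$$
Here $\rho_0\le\rho$ bounds the real mismatch. The expected total number of steps is $KH$.

**Performance Measure.** Let $t_k$ be the first step of episode $k$ and $G_k$ its total earnings. The regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(V^\star(s_{t_k})-G_k\big).$$
An agent has *budget* $n$ if it makes at most $nKH$ calls in expectation on every instance, that is, $n$ per decision on average. Our algorithms call the simulator only at states they have seen. Our lower bounds allow calls at any state.

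## 5. Algorithm Description

**Algorithm 1: `Transport-RTDP`**, with radius $\bar\rho$ and sample size $m$.

1. Initialize the table $V_1\equiv1$.
2. At step $t$, for each action $a$, form the empirical law $\widehat P_{t,a}$ of $m$ fresh draws from $P_{s_t,a}$, and compute
$$q_t(a)=(1-\gamma)r(s_t,a)+\gamma\,\sigma^{\bar\rho}_{\widehat P_{t,a}}(V_t).$$
3. Play $a_t\in\arg\max_a q_t(a)$ and put $v_t=q_t(a_t)$.
4. Set $V_{t+1}(s_t)=\min\{V_t(s_t),v_t\}$ and leave all other entries unchanged.

**Value Backup.** The table equals $1$ outside the finitely many visited states. The backup is therefore a linear program with $O(mt)$ variables, which transports mass from the samples to those states. The algorithm uses no discretization; partitions appear only in its analysis.

**Action Selection.** Actions are greedy, and exploration comes from the optimistic initialization. The table is kept across episodes. The budget is $n=Am$.

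## 6. Theoretical Results

We first study a single sampled backup, then the regret and its optimality, and finally planning for one episode. Complete proofs are in the appendix. Throughout, $L=3\log(3AKH)$.

### 6.1 Single-Backup Perspective

Adding errors of order $m^{-1/2}$ over $H$ steps would give $H/\sqrt m$. We obtain $\sqrt{H/m}$ by passing values through the slightly convex map
$$\phi(v)=v-\beta v(1-v).$$
Its curvature absorbs the variance of each backup.

**Lemma 1.** *Let $0<\Delta\le\rho$ and $\varrho\in\{\rho,\rho-\Delta/4\}$. Fix a function $V:\mathcal S\to[0,1]$, measurable as in Section 3.2. Let $\widehat P$ be the empirical law of $m$ independent draws from $P$. Suppose that either*

*(a) $0<\beta\le\Delta/(8\rho)$ and $\omega=L/(\beta m)+2/(KH)$; or*

*(b) $p<\infty$, $\mathcal S$ has diameter at most $D$, $m\ge(4D/\Delta)^{2p}L$, $\beta=0$ and $\omega=2/(KH)$.*

*With probability at least $1-6KHe^{-L}$, both $(\mu,\nu)=(P,\widehat P)$ and $(\mu,\nu)=(\widehat P,P)$ satisfy*
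$$\phi\big(\sigma_\mu^\varrho(V)\big)\le\sigma_\nu^{\varrho-\Delta/4}(\phi\circ V)+\omega.\tag{3}$$

**Remark 1.** Case (a) replaces the total variance argument of Azar et al. (2013). That argument does not apply directly here, because real trajectories do not follow the sampled kernel. Case (b) absorbs the sampling error into the radius, an idea familiar from static Wasserstein optimization (Gao, 2023).

### 6.2 Main Convergence Results

**Theorem 1 (Regret).** *Let $\Delta=\rho-\rho_0>0$, and run `Transport-RTDP` with $\bar\rho=\rho-\Delta/4$. The following hold for every nominal MDP and every environment.*

*(i) For every $p\in[1,\infty]$,*
$$\mathrm{Reg}(K)\le3N(\Delta/2)+5+K\left(2\sqrt{\frac{HL}{m}}+\frac{16\rho}{\Delta}\,\frac{HL}{m}\right).$$

*(ii) If $p<\infty$, $\mathcal S$ has diameter at most $D$, and $m\ge(4D/\Delta)^{2p}L$, then*
$$\mathrm{Reg}(K)\le3N(\Delta/2)+5.$$

*Proof (sketch).* By Lemma 1, the table stays nearly optimistic. Partition $\mathcal S$ into cells of diameter at most $\Delta/2$. The adversary in the backup can imitate the real transition and then move to the lowest table entry in the cell reached. Any shortfall in the next prediction therefore lowers that cell's minimum. These minima can fall by at most $N(\Delta/2)$ in total. ∎

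For finite $p$, no margin between $\rho_0$ and $\rho$ is needed.

**Corollary 1 (Full radius).** *Let $p<\infty$ and $\rho_0=\rho$. For any $\Delta\in(0,\rho]$, the settings of Theorem 1(ii) give*
$$\mathrm{Reg}(K)\le3N(\Delta/2)+5+pKH\Delta/\rho .$$
*On $[0,1]^d$ with $\rho\le1$, a suitable $\Delta$ gives regret $O_{p,d}\big((KH/\rho)^{d/(d+1)}\big)$.*

### 6.3 Lower Bounds

**Theorem 2 (Both terms are necessary).** *Let $A\ge2$, $\gamma\ge1/2$ and $n\ge1$. Suppose that $\mathcal S$ has no isolated points and that $\mathcal M=\mathrm{Pack}\big(2(8H)^{1/p}\rho\big)\ge3$. There is a universal $c>0$ such that, for every agent with budget $n$:*

*(i) if $\rho_0>0$, some instance has $\mathrm{Reg}(K)\ge c\min\{K,\mathcal M\}$;*

*(ii) if $p=\infty$, some instance without mismatch has $\mathrm{Reg}(K)\ge cK\min\{1,\sqrt{AH/n}\}$.*

On a cube with the maximum norm, $N(\rho/4)\le\lceil4/\rho\rceil^d$ and $\mathrm{Pack}(2\rho)\ge(2\rho)^{-d}$. Together with the trivial bound $\mathrm{Reg}(K)\le K$, Theorems 1 and 2 give the following.

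**Corollary 2 (Minimax regret).** *Let $\mathcal S=[0,1]^d$, $p=\infty$, $0<\rho_0\le\rho/2$, $\rho\le1/8$, $A\ge2$ and $\gamma\ge1/2$. The minimax regret with budget $n\ge 1$ is*
$$\widetilde\Theta_d\Big(\min\Big\{K,\ \rho^{-d}+K\sqrt{AH/n}\Big\}\Big).$$

**Remark 2.** Theorem 2(i) with $K=1$ shows that no finite amount of simulation can guarantee a policy with near-optimal worst-case value in this class. Real feedback is indispensable, which is why we measure realized returns. Part (ii) shows that search is also indispensable, however many episodes are played.

The next result adapts the tree construction of Kearns et al. (2002).

**Theorem 3 (Divergence balls).** *Let $\mathcal S=[0,1]$, $A\ge2$ and $\gamma\ge1/2$. Define $V^\star$ using balls $\{Q:\chi^2(Q\|P)\le\rho\}$ or $\{Q:\mathrm{KL}(Q\|P)\le\rho\}$ of any finite radius, or total variation balls of radius at most $1/H$. If $(n+1)KH\le A^{\lfloor H\rfloor}/64$, then every agent with budget $n$ has regret at least $K/64$ on some deterministic instance without mismatch.*

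**Remark 3.** These instances can be embedded in $[0,1]$ so that their $W_\infty$-robust value equals their nominal optimal value (Appendix C). `Transport-RTDP` then has regret $O(H)$ with $A$ calls per decision. Every planner that treats states as mere labels still needs exponentially many samples. Thus Wasserstein backups can help exponentially even without mismatch. This is consistent with the observations of Dam et al. (2025), although we do not claim that it is the cause of their experimental results.

### 6.4 Root-Level Convergence

Suppose now that the simulator is exact and that only one episode is played, from $s_0$. Training Algorithm 1 on simulated episodes and applying Theorem 1(i) gives a cost of order $\varepsilon^{-3}$. A deeper search achieves $\varepsilon^{-2}$.

**Theorem 4 (Monte-Carlo rate).** *Let $p\in[1,\infty]$, $\gamma\ge1/2$ and $\varepsilon\in(0,1)$. Suppose that a Borel partition into $N$ cells of diameter at most $\rho$ is given. There is a planner that makes $\widetilde O(N^2AH^4/\varepsilon^2)$ calls in expectation and returns a number $\widehat v$ and a randomized policy $\pi$ such that, with probability at least $1-\varepsilon/4$,*
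$$V^\star(s_0)-\varepsilon/4\ \le\ \widehat v\ \le\ V^\pi(s_0)+\varepsilon/2 .$$
*Each action of $\pi$ takes $\widetilde O(A^2H^7/\varepsilon^2)$ expected calls. In particular, $\mathbb E V^\pi(s_0)\ge V^\star(s_0)-\varepsilon$.*

*Proof (sketch).* We test a table that is constant on cells by a branching search, in which a few precise probes launch many coarse ones. The search either certifies a policy or finds a state where the table exceeds its own backup. A balanced choice of table makes either outcome eliminate a $1/(2N+2)$ fraction of the candidate tables. ∎

**Remark 4.** For $p=\infty$ and small $\varepsilon$, Theorem 2(ii) with $K=1$ shows that $\Omega(AH^2/\varepsilon^2)$ calls are necessary in total. The power of $\varepsilon$ is therefore optimal; we do not claim this for the other powers. Theorem 4 bounds simulator calls only. Its candidate list is exponential in $N$, whereas Algorithm 1 runs in polynomial time.

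## 7. Conclusions

Wasserstein ambiguity can take the place of smoothness in Monte-Carlo planning. It makes the robust value attainable in arbitrary models at a cost polynomial in the depth, which divergence balls do not. The cost is governed by the covering number of the state space, and this dependence cannot be avoided. It remains open to find the exact exponent in Corollary 1 and to achieve Theorem 4 in polynomial time.

## Appendix A. Useful Technical Results

For $\beta\in[0,1/8]$, the function $\phi$ is convex and maps $[0,1]$ onto itself. On this interval,
$$v-\beta/4\le\phi(v)\le v,\qquad1-\beta\le\phi'(v)\le1+\beta .$$

**Lemma 2.** *Let $0<\beta\le1/8$ and fix a measurable $f:\mathcal S\to[0,1]$. With probability at least $1-2e^{-L}$, both orderings $(\mu,\nu)$ of $(P,\widehat P)$ satisfy $\phi(\mu f)\le\nu\phi(f)+L/(\beta m)$.*

*Proof.* Let $\varsigma^2=\mathrm{Var}_P(f)$. Then $P\phi(f)=\phi(Pf)+\beta\varsigma^2$, and $\phi(f)$ has variance at most $(1+\beta)^2\varsigma^2$. By Bernstein's inequality, with the stated probability, both $P\phi(f)-\widehat P\phi(f)$ and $(1+\beta)(\widehat Pf-Pf)$ are at most
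$$(1+\beta)\Big(\varsigma\sqrt{\tfrac{2L}m}+\tfrac Lm\Big)\le\beta\varsigma^2+\frac{(1+\beta)^2L}{2\beta m}+\frac{(1+\beta)L}m\le\beta\varsigma^2+\frac L{\beta m}.$$
The first bound proves the claim for $(P,\widehat P)$. The second proves it for $(\widehat P,P)$, because $\phi(\widehat Pf)\le\phi(Pf)+(1+\beta)(\widehat Pf-Pf)_+$. ∎

**Proof of Lemma 1.** Put $\varrho'=\varrho-\Delta/4$. If $p=\infty$, apply Lemma 2 to $f=V^{[\varrho]}$. By (2), $\mu f=\sigma_\mu^\varrho(V)$ and $\nu\phi(f)=\sigma_\nu^\varrho(\phi\circ V)\le\sigma_\nu^{\varrho'}(\phi\circ V)$, which gives (3).

Let $p<\infty$. Put $G=\lceil KH\rceil$ and $\Lambda=\{j/(G\varrho^p):j=0,\dots,G\}$, so that $|\Lambda|\le3KH$. The dual objective $\mu V_\lambda-\lambda\varrho^p$ is nonnegative at $\lambda=0$ and negative for $\lambda>\varrho^{-p}$. Since $V_\lambda$ is nondecreasing in $\lambda$, rounding $\lambda$ up to $\Lambda$ loses at most $1/G$. Hence the maximum $z$ of the objective over $\Lambda$ satisfies
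$$z\ge\max\{0,\ \sigma_\mu^\varrho(V)-1/G\}.\tag{4}$$
Let $\lambda\in\Lambda$ attain $z$ and put $b=\lambda\varrho^p$. Then $z+b=\mu V_\lambda\le1$.

*Case (a).* Apply Lemma 2 to $V_{\lambda'}$ for every $\lambda'\in\Lambda$, and take a union bound. For all $x,y$, the definition of $V_\lambda$ gives
$$\phi(V(y))\ge\phi(V_\lambda(x))-(1+\beta)\lambda\,\mathrm{dist}(x,y)^p .$$
Also $\varrho'\le(1-2\beta)\varrho$, so $(1+\beta)\lambda\varrho'^p\le(1-\beta)b$. Integrating over any coupling of cost at most $\varrho'^p$ with first marginal $\nu$ yields
$$\sigma_\nu^{\varrho'}(\phi\circ V)\ge\nu\phi(V_\lambda)-(1-\beta)b\ge\phi(z+b)-(1-\beta)b-\frac L{\beta m}\ge\phi(z)-\frac L{\beta m}.$$
By (4), $\phi(z)\ge\phi(\sigma_\mu^\varrho(V))-2/G$, which proves (3).

*Case (b).* The range of $V_{\lambda'}$ has length at most $\lambda'D^p$. By Hoeffding's inequality and a union bound, with the stated probability every $\lambda'\in\Lambda$ satisfies
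$$|\widehat PV_{\lambda'}-PV_{\lambda'}|\le\lambda'D^p\sqrt{L/(2m)}\le\lambda'(\Delta/4)^p\le\lambda'(\varrho^p-\varrho'^p).$$
Thus $z\le\nu V_\lambda-\lambda\varrho'^p\le\sigma_\nu^{\varrho'}(V)$, and (4) gives (3). ∎

## Appendix B. Convergence of `Transport-RTDP`

**Proof of Theorem 1.** Take $(\beta,\omega)$ as in either case of Lemma 1. Call step $t$ *good* if the conclusion of that lemma holds in the following instances:

- for $(V,\varrho)=(V^\star,\rho)$ and the samples of a robust-optimal action $a^\star$ at $s_t$;
- for $(V,\varrho)=(V_t,\bar\rho)$ and the samples of every action.

The samples are fresh. Given the past, a step is therefore bad with probability at most $12AKHe^{-L}\le1/(2K^2H)$. The expected number of bad steps is at most $1/(2K)$.

*Step 1: Optimism.* Suppose that all steps are good. We show by induction that $V_t\ge\phi\circ V^\star-H\omega$. This holds for $t=1$. If it holds at $t$, then (3), the bound $\phi(r)\le r$ and the convexity of $\phi$ give
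$$\begin{aligned}
v_t&\ge(1-\gamma)r(s_t,a^\star)+\gamma\,\sigma^{\bar\rho}_{\widehat P_{t,a^\star}}(\phi\circ V^\star)-\gamma H\omega\\
&\ge(1-\gamma)\phi\big(r(s_t,a^\star)\big)+\gamma\,\phi\big(\sigma^\rho_{P_{s_t,a^\star}}(V^\star)\big)-\gamma(H+1)\omega\\
&\ge\phi\big(V^\star(s_t)\big)-H\omega .
\end{aligned}$$
This closes the induction and shows that $\phi(v_t)\ge V^\star(s_t)-\beta/2-H\omega$. Some step is bad with probability at most $1/(2K)$, so
$$\mathbb E\sum_kV^\star(s_{t_k})\le\mathbb E\sum_k\phi(v_{t_k})+K(\beta/2+H\omega)+\tfrac12.\tag{5}$$

*Step 2: Comparison with the real transition.* Fix a partition into $N=N(\Delta/2)$ cells of diameter at most $\Delta/2$. Let $U_t(s)$ be the minimum of $V_t$ over the cell of $s$. It is attained because $V_t$ takes finitely many values.

Push $Q_t$ forward by the map that sends each cell to a minimizer of $V_t$ in that cell. The resulting law is within $\rho_0+\Delta/2=\bar\rho-\Delta/4$ of $P_{s_t,a_t}$. Hence
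$$\sigma^{\bar\rho-\Delta/4}_{P_{s_t,a_t}}(\phi\circ V_t)\le Q_t\phi(U_t).$$
On a good step, convexity and (3) now give
$$\phi(v_t)\le(1-\gamma)r(s_t,a_t)+\gamma\,Q_t\phi(U_t)+\omega.\tag{6}$$
On a bad step, (6) holds with $1$ added to its right side.

*Step 3: Telescoping.* Put $\xi_t=(U_t(s_t)-v_t)_+$. Step $t$ lowers the minimum of one cell by exactly $\xi_t$ and changes no other cell. Therefore
$$\sum_t\xi_t\le N,\qquad U_t(s_{t+1})\le U_{t+1}(s_{t+1})+\xi_t\le v_{t+1}+\xi_{t+1}+\xi_t .$$
Let $\chi_t$ indicate that the episode continues after step $t$. Then $\gamma Q_t\phi(U_t)$ is the conditional expectation of $\chi_t\phi(U_t(s_{t+1}))$, and
$$\chi_t\phi\big(U_t(s_{t+1})\big)\le\chi_t\big[\phi(v_{t+1})+(1+\beta)(\xi_t+\xi_{t+1})\big].$$
Sum (6) over all steps and take expectations. All terms are bounded, and the expected number of steps is $KH$. Since $\sum_t\phi(v_t)-\sum_t\chi_t\phi(v_{t+1})=\sum_k\phi(v_{t_k})$, we obtain
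$$\mathbb E\sum_k\phi(v_{t_k})\le\mathbb E\sum_kG_k+2(1+\beta)N+KH\omega+\tfrac12 .$$
Together with (5), this gives
$$\mathrm{Reg}(K)\le3N+1+K\beta/2+2KH\omega.\tag{7}$$
For (i), use case (a) with $\beta=\min\{\Delta/(8\rho),\,2\sqrt{HL/m}\}$. For (ii), use case (b). ∎

**Proof of Corollary 1.** Put $\theta=(1-\Delta/\rho)^p$ and $Q'_t=\theta Q_t+(1-\theta)P_{s_t,a_t}$. Then $W_p(Q_t',P_{s_t,a_t})\le\rho-\Delta$ and $Q'_tU_t\le Q_tU_t+p\Delta/\rho$. Using $Q'_t$ in Step 2 therefore adds at most $p\Delta/\rho$ to (6), which proves the first claim.

On the cube, take $\Delta=(\rho/(KH))^{1/(d+1)}$. If this exceeds $\rho$, then $(KH/\rho)^{d/(d+1)}\ge K$ and the claim is trivial. ∎

## Appendix C. Proofs of the Lower Bounds

Each construction has a distinguished state $g$. A *default* state has reward $1$ and moves to $g$ under every action. A *trap* has reward $0$ and moves to itself, so its robust value is $0$. Every state not otherwise specified, including $g$, is default. We bound the average regret over a random instance.

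**Proof of Theorem 2(i).** Let $K'=\min\{K,\lfloor(\mathcal M-1)/2\rfloor\}\ge\min\{K,\mathcal M/4\}$. Choose $g$ and points $x_k^1,x_k^2$, for $k\le K'$, from the packing. Choose distinct points $z_k\ne g$ within distance $\rho$ of $g$. At $z_k$ the reward is $1$, the first action leads to $x_k^1$, and all other actions lead to $x_k^2$.

Independently for each $k$, draw $i_k\in\{1,2\}$ uniformly. Then draw a trap $y_k$ uniformly from a fixed set of at least $100nKH$ points within distance $\rho_0$ of $x_k^{i_k}$. The real dynamics are nominal, except that the move from $z_k$ to $x_k^{i_k}$ goes to $y_k$. Episode $k\le K'$ starts at $z_k$. Later episodes start at $y_1$ and contribute zero regret.

Every non-trap state has reward $1$ and an action whose nominal successor is farther than $(8H)^{1/p}\rho$ from all traps. The adversary can move at most $1/(8H)$ of that mass to traps. The infimum $v$ of $V^\star$ over non-traps therefore satisfies
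$$v\ge1-\gamma+\gamma\Big(1-\frac1{8H}\Big)v,$$
so $v\ge8/9$.

Now compare with the instance in which $y_k$ is default. Up to its first action in episode $k$, the agent sees a difference only if it calls the simulator at $y_k$. This has probability at most $1/100$. The agent thus chooses side $i_k$ with probability at least $0.49$, and $\mathbb EG_k\le1-0.49\gamma\le0.755$. Each of the first $K'$ episodes contributes regret at least $1/8$. ∎

**Proof of Theorem 2(ii).** Choose $g,y,x$ with pairwise distances greater than $2\rho$, and make $y$ a trap. Choose distinct *chain states* $z_{k,j}$, for $k\le K$ and $j\ge0$, within distance $\rho$ of $x$. Episode $k$ starts at $z_{k,0}$. Put $B=120n$ and $\theta=\min\{1/4,\sqrt{AH/(32B)}\}$.

Each chain state $z$ has reward $0$ and an independent uniform secret action $a_z$. From $z=z_{k,j}$, action $a$ leads to $z_{k,j+1}$ with probability $\gamma$. Otherwise it exits the chain, to $g$ with conditional probability $\frac12+\theta\mathbf 1\{a=a_z\}$ and to $y$ with the remaining probability.

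The nominal optimal value is $1$ at default states, $0$ at $y$, and constant on chain states. Taking its infimum over a $\rho$-ball does not change it at $g$, at $y$ or at a chain state. By (2), it therefore equals $V^\star$. Telescoping the Bellman equation shows that the regret is $\gamma\theta/H$ times the expected number of non-secret actions played at chain states.

Fix $z=z_{k,j}$ with $j<\lfloor H\rfloor$. It is visited with probability $\gamma^{2j}\ge e^{-2}$. This event depends only on termination and exit coins, which are independent of the secret actions. Condition on it.

Before the agent acts at $z$, only its $n_z$ simulator calls at $z$ carry information about $a_z$. Stop the agent if it attempts more than $B$ such calls. We compare with the model in which $z$ has no secret action, as in Auer et al. (2002). Each call to the secret action contributes relative entropy
$$-\tfrac1{2H}\log(1-4\theta^2)\le4\theta^2/H .$$
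The chain rule, Pinsker's inequality and Jensen's inequality bound the success probability of the stopped agent by
$$\frac1A+\sqrt{\frac{2B\theta^2}{AH}}\le\frac34 .$$
A non-secret action is therefore played at $z$ with unconditional probability at least $e^{-2}/4-\Pr(n_z>B)$.

There are at least $KH/2$ such states $z$, and $\sum_z\Pr(n_z>B)\le nKH/B$. The expected number of non-secret actions is at least $KH/(8e^2)-KH/120\ge KH/120$. The regret is at least $\theta K/240$. ∎

**Proof of Theorem 3.** Place a complete $A$-ary tree of depth $h=\lfloor H\rfloor$ at distinct points other than $g$. Internal nodes have reward $0$, and their actions lead to their children. One uniformly chosen leaf is default and the others are traps. Every episode starts at the root.

Every law in each of the stated balls keeps mass at least $\gamma$ on the nominal successor. Thus $V^\star(g)\ge(1-\gamma)/(1-\gamma^2)\ge1/2$, and the root has robust value at least $\gamma^{2h}/2\ge1/32$.

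If all leaves were traps, the agent would query or act at no more than $(n+1)KH$ leaves in expectation. By coupling, it ever queries or acts at the special leaf with probability at most $(n+1)KH/A^h\le1/64$. It earns nothing before reaching that leaf, and at most $1$ in expectation afterwards. Hence $\mathbb EG_k\le1/64$ for every $k$. ∎

**Details for Remark 3.** Let $p=\infty$, $\rho=1/(5H)$ and $\rho_0=0$. Move the depth-$j$ node on the path to the special leaf to $j/(h+2)$. Move $g$ to $(h+1)/(h+2)$, and all other nodes into $[1-\rho,1]$.

The $\rho$-balls around $g$ and the path nodes contain no other node. The robust and nominal root values therefore both equal $\gamma^h$. Since the simulator is deterministic, (3) holds with $m=1$ and $\beta=\omega=0$, and (7) gives regret $O(H)$. An agent that is invariant under relabeling of states behaves exactly as in Theorem 3.

## Appendix D. Root-Level Convergence

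Split off $\{s_0\}$ as cell $0$, leaving $N'\le N+1$ nonempty cells. We identify functions constant on cells with vectors. In this appendix, a *table* is such a function $u$ with $u\le1$ and $\max u-\min u\le1$. For a fixed table, write
$$q(s,a)=(1-\gamma)r(s,a)+\gamma P_{s,a}u .$$
Set
$$R=\lceil4H\rceil+1,\qquad M=8R,\qquad\delta_k=\frac{\varepsilon R^k}8,\qquad\zeta_k=\frac{\delta_k}{8H},\qquad\tau=\frac1{8MH}.$$
Let $J$ be the first index with $\delta_J\ge1$. A failure probability $\iota\le\tau$ will be chosen at the end.

### D.1 The splitting search

For $0\le k<J$, define two mutually recursive procedures.

- $\mathtt{Probe}(s,k)$ estimates every $q(s,a)$ from $\lceil\zeta_k^{-2}\log(2A/\iota)\rceil$ draws. If all estimates are below $u(s)-2\zeta_k$, it raises an *alarm* at $s$. Otherwise it runs $\mathtt{Expand}(s,a,k)$ for an action $a$ with the largest estimate.
- $\mathtt{Expand}(s,a,k)$ does nothing with probability $1-\gamma$. Otherwise it launches one probe of level $k$, and $2R^{j-k}$ probes of each level $j$ with $k<j<J$. Each probe starts from its own independent draw from $P_{s,a}$.

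A probe is *accurate* if all its estimates have error at most $\zeta_k$. By Hoeffding's inequality, this has probability at least $1-\iota$. An alarm from an accurate probe implies
$$\max_aq(s,a)<u(s)-\zeta_0.\tag{8}$$

To bound the cost, give a level-$k$ probe the weight $R^{-2k}$. The expected total weight of its children is at most its own weight times
$$\gamma\Big(1+\frac2{R-1}\Big)\le1-\frac1{2H}.$$
One run of either procedure therefore has expected total weight at most $2H$. Every weight is at least $(\varepsilon/8)^2$, and a probe costs $O(AH^2\varepsilon^{-2}\log(A/\iota))$ times its weight. In expectation, one run thus launches at most $128H/\varepsilon^2$ probes and makes $O(AH^3\varepsilon^{-2}\log(A/\iota))$ calls.

Let $\alpha_k(s)$ and $\alpha_k(s,a)$ be the probabilities that some alarm occurs during $\mathtt{Probe}(s,k)$ and $\mathtt{Expand}(s,a,k)$, including all descendants. Put $\alpha_J\equiv0$.

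**Lemma 3.** *For every table $u$ there is a stationary randomized policy $\pi_u$ that uses $\widetilde O(A^2H^7\varepsilon^{-2}\log(1/\iota))$ expected calls per action and has the following property. If $\alpha_0(s_0)\le1/M$, then $V^{\pi_u}(s_0)\ge u(s_0)-\varepsilon/2$.*

*Proof.* We turn the alarm probabilities into a correction of the table:
$$Y(s)=\min\big\{\delta_k(1+M\alpha_k(s)):\ 0\le k\le J,\ \alpha_k(s)\le1/8\big\}.$$
We will show that $(u-Y)_+$ is nearly a lower bound on the value of a suitable policy.

*Step 1: The expected correction.* For every $k<J$ we have, pointwise,
$$Y\le\delta_k+M\sum_{j\ge k}\delta_j\alpha_j.\tag{9}$$
To see this, let $j\ge k$ be the first level with $\alpha_j(s)\le1/8$, so that $Y(s)\le\delta_j+M\delta_j\alpha_j(s)$. If $j=k$, we are done. Otherwise $\delta_j=R\delta_{j-1}\le M\delta_{j-1}\alpha_{j-1}(s)$, which gives (9).

Fix $(s,a)$ and put
$$x=P_{s,a}\alpha_k,\qquad y=\sum_{j>k}R^{j-k}P_{s,a}\alpha_j,\qquad\Pi=\prod_{j>k}(1-P_{s,a}\alpha_j)^{2R^{j-k}}\le e^{-2y}.$$
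By independence, $\alpha_k(s,a)=\gamma[1-(1-x)\Pi]$. If $\alpha_k(s,a)\le1/4$, then $(1-x)\Pi\ge1/2$ because $\gamma\ge1/2$. In that case
$$1-(1-x)\Pi=x+(1-x)\Pi\,(\Pi^{-1}-1)\ge x+y .$$
Combining this with (9) gives
$$\gamma P_{s,a}Y\le\gamma\delta_k+M\delta_k\alpha_k(s,a)\qquad\text{whenever }\alpha_k(s,a)\le1/4.\tag{10}$$

*Step 2: The policy.* At $s$, estimate every $q(s,a)$ within $\zeta_0$. Estimate every $\alpha_k(s,a)$, for $k<J$, within $\tau$ by independent runs of $\mathtt{Expand}$. Choose the sample sizes so that all estimates are accurate with probability at least $1-\varepsilon/(4H)$. This takes $\widetilde O(A\tau^{-2})=\widetilde O(AH^4)$ runs, which gives the stated cost.

Call a pair $(k,a)$ *eligible* if $\widehat\alpha_k(s,a)\le3/16$. Play the action of an eligible pair that maximizes the score
$$\widehat q(s,a)-\zeta_0-\gamma\delta_k-M\delta_k\big(\widehat\alpha_k(s,a)+\tau\big).$$
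If no pair is eligible, play any action.

Suppose that the estimates are accurate. Every eligible pair then has $\alpha_k(s,a)\le1/4$. By (10), its score is at most $(1-\gamma)r(s,a)+\gamma P_{s,a}(u-Y)$.

*Step 3: A pair with a high score.* Suppose also that $Y(s)<1$, and let $k<J$ attain $Y(s)$. An accurate level-$k$ probe at $s$ either raises an alarm or expands an action with $q(s,a)\ge u(s)-3\zeta_k$. Since $\alpha_k(s)\le1/8$, such actions exist, and
$$\alpha_k(s)\ge(1-\iota)\min\{\alpha_k(s,a):\ q(s,a)\ge u(s)-3\zeta_k\}.$$
A minimizing action has $\alpha_k(s,a)\le\alpha_k(s)+\tau$. The pair $(k,a)$ is therefore eligible, and its score is at least
$$u(s)-5\zeta_k-\gamma\delta_k-M\delta_k\big(\alpha_k(s)+3\tau\big)=u(s)-Y(s).$$
The equality uses $5\zeta_k+3M\tau\delta_k=(1-\gamma)\delta_k$.

*Step 4: Conclusion.* Let $F=(u-Y)_+$, which takes values in $[0,1]$. When the estimates are accurate, the action played satisfies
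$$F(s)\le(1-\gamma)r(s,a)+\gamma P_{s,a}F .$$
For $Y(s)<1$ this follows from Steps 2 and 3. For $Y(s)\ge1$ it holds because $F(s)=0$.

Averaging over the estimates gives $F\le T^{\pi_u}F+\varepsilon/(4H)$, where $T^{\pi_u}$ is the nominal Bellman operator of $\pi_u$. Iterating yields $F\le V^{\pi_u}+\varepsilon/4$. Finally, $\alpha_0(s_0)\le1/M$ implies $Y(s_0)\le2\delta_0=\varepsilon/4$. ∎

### D.2 Choosing the tables

The next lemma is a one-sided analogue of the balanced points of Chen et al. (2024).

**Lemma 4.** *Let $\mathcal W\subset[0,1]^{N'}$ be finite and nonempty, with $w_0\ge v$ for all $w\in\mathcal W$. There is a table $u$ with $u_0=v$ such that each cell $c$ is a maximizing coordinate of $w-u$ for at least a $1/N'$ fraction of $w\in\mathcal W$.*

*Proof.* Consider
$$\Phi(u)=\frac1{|\mathcal W|}\sum_{w\in\mathcal W}\max_c(w_c-u_c)+\frac1{N'}\sum_cu_c .$$
This function is continuous and unchanged by adding a constant to $u$. It is at least the mean of $u$ minus $\min u$. Hence it has a global minimizer with $u_0=v$.

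Let $f_c$ be the fraction in the statement. Lowering $u_c$ by a small $t>0$ changes $\Phi$ by $t(f_c-1/N')$, so $f_c\ge1/N'$.

In particular, for each $c$ some $w\in\mathcal W$ satisfies $u_c-u_{c'}\le w_c-w_{c'}\le1$ for all $c'$. Taking $c'=0$ also gives $u_c\le w_c\le1$. Thus $u$ is a table. ∎

**Proof of Theorem 4.** Start with the candidate set $\mathcal W=(\zeta_0\mathbb Z\cap[0,1])^{N'}$. Repeat the following round until $\mathcal W$ is empty.

1. Let $v$ be a median of $w_0$ over $\mathcal W$. Apply Lemma 4 to $\mathcal W^+=\{w\in\mathcal W:w_0\ge v\}$ to obtain a table $u$.
2. Run $\mathtt{Probe}(s_0,0)$ independently $\lceil M\log(1/\iota)\rceil$ times with this table.
3. If there is an alarm, let $c$ be the cell of the first one. Delete every $w\in\mathcal W^+$ for which $c$ is a maximizing coordinate of $w-u$.
4. Otherwise, *accept* $u$ and delete every $w\in\mathcal W$ with $w_0\le v$.

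Return $\widehat v=u_0$ and $\pi=\pi_u$ for the accepted table with the largest $u_0$. If no table was accepted, return anything.

*Cost.* Each round deletes at least a $1/(2N')$ fraction of $\mathcal W$. The number of rounds is therefore at most some deterministic $I=O(N^2\log(H/\varepsilon))$.

Call the execution *successful* if all probes are accurate and every accepted table has $\alpha_0(s_0)\le1/M$. It fails with probability at most
$$\iota I\Big(1+\lceil M\log(1/\iota)\rceil\,\frac{128H}{\varepsilon^2}\Big).$$
Choose $\iota$ inverse polynomial in $N$, $H$ and $1/\varepsilon$ so that this is at most $\varepsilon/4$. The expected number of calls is then $\widetilde O(N^2AH^4/\varepsilon^2)$.

*Correctness.* Let $u^\star_c=\inf_{s\in c}V^\star(s)$, and let $w^\star$ be $u^\star$ rounded down to the grid. Cells have diameter at most $\rho$, so the adversary can move the mass in each cell to a near-minimizer of $V^\star$ there. Hence, for every law $P$,
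$$\sigma^\rho_P(V^\star)\le Pu^\star\le Pw^\star+\zeta_0 .$$

Consider a successful execution and an alarm at a state $s$ in cell $c$. The robust Bellman equation and (8) give
$$w^\star_c\le V^\star(s)\le\max_aq(s,a)+\gamma\max(w^\star-u)+\zeta_0<u_c+\gamma\max(w^\star-u).$$
If $w^\star\in\mathcal W^+$, then $\max(w^\star-u)\ge w_0^\star-v\ge0$. The display then shows that $c$ is not a maximizing coordinate of $w^\star-u$. Thus no alarm deletes $w^\star$.

Since $\mathcal W$ is eventually empty, an acceptance must delete $w^\star$. It follows that
$$\widehat v\ge w_0^\star\ge V^\star(s_0)-\zeta_0\ge V^\star(s_0)-\varepsilon/4 .$$
Lemma 3 gives $V^\pi(s_0)\ge\widehat v-\varepsilon/2$ and the stated cost per action. ∎
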